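# Echoes in String Gaussian Processes: The Limits of Sharing More Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform string Gaussian process imitates a stationary kernel by chaining local copies of a Gaussian process that exchange their value and first derivative at boundary times. In this paper we study what is gained by exchanging the derivatives of orders $0,\dots,m-1$, when the covariance error is measured uniformly over the real line. Firstly, for the squared exponential kernel and any fixed non-empty set of boundary times of bounded density, we prove that the error has exact order $m^{-1/2}$. The cause is a spurious correlation, or *echo*, at lag $2\sqrt m$. Secondly, for the same kernel and with the covariance averaged over Poisson boundary times of intensity $\lambda$, we show that the error is asymptotic to $\lambda/(2\sqrt m+\sqrt{4m+\lambda^2})$, uniformly for $\lambda$ bounded away from zero. Finally, we prove that convergence is slow for *every* analytic kernel with a bounded spectral density. The Poisson-averaged errors are never summable in $m$, and with strings of equal length the error is never $o(m^{-5/2})$. The hyperbolic secant kernel attains $\mathcal O(1/m)$ in the Poisson case, so the exponent $1$ is optimal there.

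## 1. Introduction

Inference under a Gaussian process (GP) prior on the line takes linear time when the past and the future communicate through a state of small dimension. The *string GPs* of Kom Samo and Roberts (2016) impose this structure directly. The domain is cut at boundary times, and local GPs, called strings, share only their value and derivative at the cuts. When all strings have the same kernel, the resulting *uniform* string GP is offered as a scalable substitute for that kernel.

The accuracy of this substitute is assessed numerically in Section 4.5 of that paper. For the squared exponential kernel, the largest reported error grows from $0.13$ with two strings to $0.44$ with sixteen. Section 7.2.1 points out that strings could share more derivatives. One might expect this to work very well for analytic kernels, since the derivatives at a single point then determine the whole path.

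This expectation is wrong on long domains. Cutting off the derivatives at a fixed order discards information about the distant past, but it also reflects part of that information back into the low-order derivatives. The reflected part eventually reaches the process itself, and correlates points that should be independent.

We make three contributions. For the squared exponential kernel, we compute the echo for any fixed set of boundary times of bounded density and find the exact order of the error. For the same kernel with Poisson boundary times, we find the error including its constant, from fixed intensity to arbitrarily dense boundary times. For arbitrary analytic kernels with bounded spectral density, we prove polynomial lower bounds for Poisson and for equally spaced boundary times, with the best possible exponent in the Poisson case.

Section 2 reviews related work and Section 3 constructs string GPs of order $m$. Section 4 states the results, which we discuss in Section 5. Proofs are in the appendices.

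## 2. Related Work

We know of no earlier rate of convergence in $m$ for string GPs. Three lines of work are close to ours.

### 2.1 State-Space Approximations

If the reciprocal of the spectral density is a polynomial of degree $2m$, the process and its first $m-1$ derivatives are jointly Markov (Doob, 1944). Hartikainen and Särkkä (2010) and Särkkä and Piché (2014) approximate the squared exponential kernel by kernels of this and related types. Loper et al. (2021) treat general kernels. These methods change the kernel at all lags, whereas a uniform string GP keeps it exactly within each string.

### 2.2 Truncated Continued Fractions

The Laplace transform of a smooth stationary kernel has a continued fraction expansion, which describes a wave moving along a chain of orthogonalised derivatives (Mori, 1965). Cutting the chain produces spurious revivals, as illustrated by Loizeau et al. (2025). Pinna et al. (2025) replace the tail of the fraction by a solvable one and find slow convergence at zero frequency, under assumptions on the growth of the coefficients and on convergence of the scheme. String GPs modify the tail in a different way, and our general lower bounds need no asymptotic information on the coefficients.

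### 2.3 Repeated Projections

For the squared exponential kernel, our operators are those of a driven oscillator that is repeatedly projected onto its first $m$ states. In the limit of infinitely frequent measurements, Raimond et al. (2012) found that a coherent state reaches a circle of radius $\sqrt m$, reappears on the opposite side, and returns to the origin after time $2\sqrt m$. This is the totally reflected case of our echo. They explored finite step sizes numerically, for a related protocol. Cunden et al. (2023) analysed the semiclassical limit of the truncated generator rigorously. The link between repeated projections and absorbing potentials is also well known (see Halliwell and Yearsley, 2010).

### 2.4 Our Approach

We work at a finite rate of projection, where reflection is partial. For general kernels we compare the string GPs of orders $m$ and $m+1$ with each other. They differ by a rank-one term at each boundary time, and the wave must eventually cross every order, so these differences cannot all be small. We borrow two standard tools: bounding the time a wave spends in a subspace by the regularity of its spectral measure (Guarneri, 1989), and hyperbolic contraction for continued fractions (see Froese et al., 2006).

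## 3. Construction of String Gaussian Processes of Order $m$

**Definition 1 (Admissible kernels)** *A kernel $k(t)=\int e^{i\omega t}S(\omega)\,d\omega$ is admissible if $S$ is a bounded, even probability density with finite moments of all orders, and polynomials are dense in $L^2(S\,d\omega)$.*

Analyticity of $k$ at $0$ gives $S$ an exponential moment, which implies density of the polynomials. Every analytic kernel with unit variance and bounded spectral density is therefore admissible. This includes the squared exponential kernel, spectral mixtures, integrable rational quadratic kernels and the sinc kernel. We call the centred stationary GP $(z_t)$ with kernel $k$ the *parent*.

**Definition 2 (Uniform string GP of order $m$)** *Let $A\subset\mathbb R$ be locally finite and $m\ge1$. The vectors $(z_a,z_a',\dots,z_a^{(m-1)})$, $a\in A$, form a Markov chain with the parent's marginal laws and the parent's joint laws at consecutive boundary times. Given these vectors, the restrictions to the components of $\mathbb R\setminus A$ are independent. Each has the parent's conditional law given the vectors at its endpoints.*

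The case $m=2$ is the original construction. Each string, taken alone, has the law of the parent. Let $C_m(s,t)$ denote the global covariance function.

We also consider the case where $A$ is a Poisson process of intensity $\lambda>0$. This is the prior on boundary times in Section 5.4 of Kom Samo and Roberts (2016). It also arises from their rule of one boundary time per input, when inputs are Poisson. Averaging over $A$ gives a stationary kernel $\bar k_m(t)=\mathrm E\,C_m(0,t)$. We study

$$E_m(A)=\sup_{s,t\in\mathbb R}|C_m(s,t)-k(t-s)|,\qquad \bar E_m(\lambda)=\sup_{t\in\mathbb R}|\bar k_m(t)-k(t)|. \tag{1}$$

By the ergodic theorem, $E_m(A)\ge\bar E_m(\lambda)$ almost surely. Lower bounds on $\bar E_m$ thus apply to almost every realisation.

In the Hilbert space spanned by the parent, let $U_t=e^{tG}$ be the unitary shift $z_s\mapsto z_{s+t}$. Gram–Schmidt orthonormalisation of $z_0,z_0',z_0'',\dots$ gives vectors $e_0,e_1,\dots$, which form a basis by admissibility. Since $G$ is skew-adjoint,

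$$Ge_n=b_{n+1}e_{n+1}-b_ne_{n-1},\qquad b_0=0,\quad b_n>0\ \ (n\ge1). \tag{2}$$

Let $P_m$ be the orthogonal projection onto the span of $e_0,\dots,e_{m-1}$, and let $Q_m=1-P_m$.

**Proposition 3 (Global covariance functions)** *If $a_1<\dots<a_K$ are the boundary times in $(s,t)$, then*

$$C_m(s,t)=\langle e_0,\;U_{t-a_K}P_m\,U_{a_K-a_{K-1}}P_m\cdots P_m\,U_{a_1-s}\,e_0\rangle. \tag{3}$$

*Moreover, for $t\ge0$,*

$$\bar k_m(t)=\langle e_0,\;e^{t(G-\lambda Q_m)}e_0\rangle. \tag{4}$$

**Proof** See Appendix A. ∎

As a check, take the squared exponential kernel and $m=2$, with $2,4,8,16$ equal strings covering two input scales. At the largest lag, (3) gives errors $0.135$, $0.259$, $0.374$ and $0.453$. These are within $0.015$ of the maxima tabulated by Kom Samo and Roberts (2016).

## 4. Comparison with the Standard GP Paradigm

### 4.1 The Squared Exponential Kernel with Fixed Boundary Times

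We say that $A$ has *bounded density* if $\sup_x\#(A\cap[x,x+1])<\infty$.

**Theorem 4 (Every boundary time has an echo)** *Let $k(t)=e^{-t^2/2}$, and let $A$ be non-empty with bounded density.*

*(A) There is a constant $C_A$ such that $E_m(A)\le C_A/\sqrt m$ for all $m$.*

*(B) For all $x,y\in\mathbb R$, as $m\to\infty$,*

$$(-1)^{m-1}\sqrt m\;C_m\big(x-\sqrt m,\;y+\sqrt m\big)\longrightarrow\frac1{\sqrt{8\pi}}\sum_{a\in A}e^{-(a-x)^2-(a-y)^2}. \tag{5}$$

*In particular, $\liminf_m\sqrt m\,E_m(A)\ge(8\pi)^{-1/2}$.*

**Proof** See Appendix B. ∎

The parent's covariance at this lag is $e^{-2m+\mathcal O(\sqrt m)}$. All terms in (5) are positive, so boundary times cannot be placed so that their echoes cancel.

### 4.2 The Squared Exponential Kernel with Poisson Boundary Times

For Poisson boundary times we can let the intensity grow with $m$ and identify the constant. Define the *reflection coefficient*

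$$r=\frac{\lambda}{2\sqrt m+\sqrt{4m+\lambda^2}}\in(0,1). \tag{6}$$

**Theorem 5 (The error is the reflection coefficient)** *Let $k(t)=e^{-t^2/2}$ and fix $\lambda_0>0$.*

*(A) As $m\to\infty$, $\bar E_m(\lambda)=(1+o(1))\,r$ uniformly in $\lambda\ge\lambda_0$.*

*(B) If $\lambda_0\le\lambda=\mathcal O(\sqrt m)$, then uniformly in $t\in\mathbb R$,*

$$\bar k_m(t)=\sum_{j\in\mathbb Z}\big((-1)^{m-1}r\big)^{|j|}\,k\big(t-2j\sqrt m\big)+o(r). \tag{7}$$

**Proof** See Appendix C. ∎

For fixed $\lambda$ the error is asymptotic to $\lambda/(4\sqrt m)$. Solving $r=\varepsilon$ gives $m=\lambda^2(1-\varepsilon^2)^2/(16\varepsilon^2)$. With one boundary time per input, this order is quadratic in the number of inputs per input scale.

### 4.3 Lower Bounds for All Admissible Kernels

**Theorem 6 (No admissible kernel converges fast)** *Let $k$ be admissible.*

*(A) For every $\lambda>0$,*

$$\sum_{m\ge1}\bar E_m(\lambda)=\infty.$$

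*(B) For every $h>0$ there is $c=c(k,h)>0$ such that, for all $M\ge1$,*

$$\sum_{m\ge M}E_m(h\mathbb Z)^{1/2}\ge c\,M^{-1/4}.$$

*In particular, $\limsup_m m^{5/2}E_m(h\mathbb Z)>0$.*

**Proof** See Appendix D. ∎

Part (A) excludes a rate $\mathcal O(m^{-1-\delta})$ for every $\delta>0$. The next example shows that the exponent $1$ is attained.

**Proposition 7 (The hyperbolic secant attains the optimal exponent)** *For $k(t)=1/\cosh t$ and every fixed $\lambda>0$, $\bar E_m(\lambda)=\mathcal O(1/m)$.*

**Proof** See Appendix E. ∎

### 4.4 The Cost of Being Exact Within Strings

A known construction shows that $m$ derivatives carry enough information for an exponentially small error. Let $T_m(x)=\sum_{j\le m}x^j/j!$, and let $k_m^\circ$ have spectral density $(2\pi)^{-1/2}/T_m(\omega^2/2)$, as in Hartikainen and Särkkä (2010). By the Markov property in Section 2.1, the order-$m$ string GP built from $k_m^\circ$ has kernel $k_m^\circ$ for every $A$.

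Comparing Taylor coefficients gives $e^x-T_m(x)\le2^{-m}e^xT_m(x)$ for $x\ge0$. Hence $0\le 1/T_m(x)-e^{-x}\le2^{-m}$ (Cody et al., 1969). For $x\ge m$ we also have $1/T_m(x)\le m!/x^m\le2^{1-m}m/x$. Integrating over $\omega$,

$$\sup_t\big|k_m^\circ(t)-e^{-t^2/2}\big|=\mathcal O(\sqrt m\,2^{-m}).$$

By Theorem 4, giving each string the target kernel itself raises this error to order $m^{-1/2}$.

## 5. Discussion

For analytic kernels with bounded spectral density, and with Poisson or equally spaced boundary times, sharing more derivatives improves a uniform string GP at most polynomially. For the squared exponential kernel, Section 4.4 shows that it is far better to adapt the local kernel to $m$.

### 5.1 Limitations

Our results concern prior covariances of uniform string GPs, and not predictive risk. They also concern long domains: the echo of Theorem 4 needs a domain of about $2\sqrt m$ input scales. Theorem 6 constrains the sequence of errors as a whole, so individual orders may do better. We do not know the optimal exponent in part (B), or whether it extends to irregular deterministic boundary times. Some hypothesis such as admissibility is needed, as half-integer Matérn kernels are reproduced exactly at a finite order.

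### 5.2 Extensions

The lower bounds carry over to membrane GPs with the additive link function, viewed as approximations of additive kernels. It suffices to compare two inputs that differ in one coordinate.

## Appendix A. Proof of Proposition 3

Inner products are antilinear in their first argument, and $e_n^*$ denotes $\langle e_n,\cdot\rangle$.

The linear combinations of $z_a,\dots,z_a^{(m-1)}$ are the vectors $U_a\varphi$ with $\varphi=P_m\varphi$. Let $a'$ lie in the closed string that starts at $a$. By Definition 2, the conditional expectation of $U_{a'}\varphi$ given the string GP up to time $a$ is $U_aP_mU_{a'-a}\varphi$. Conditioning $z_t$ successively at $a_K,\dots,a_1$ gives (3) with its factors in reverse order.

Time reversal $\Theta:z_t\mapsto z_{-t}$ satisfies $\Theta e_n=(-1)^ne_n$ and $\Theta U_t\Theta=U_t^*$. Hence, if $W$ is a product of shifts and projections $P_m$, and $W^{\rm rev}$ is the reversed product,

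$$W^*=\Theta W^{\rm rev}\Theta,\qquad\langle e_0,We_n\rangle=(-1)^n\langle e_n,W^{\rm rev}e_0\rangle. \tag{8}$$

This proves (3).

For (4), write $e^{t(G-\lambda Q_m)}=e^{-\lambda t}e^{t(G+\lambda P_m)}$ and expand in the bounded perturbation $\lambda P_m$. The $K$-th term is $e^{-\lambda t}\lambda^K$ times the integral of the product in (3) over $0<a_1<\dots<a_K<t$. The sum of these terms is the Poisson expectation. ∎

## Appendix B. Proof of Theorem 4

Write $P=P_m$, $Q=Q_m$ and $\varphi(n)=\langle e_n,\varphi\rangle$. The spectral density is standard normal, so (2) is the Hermite recurrence, with $b_n=\sqrt n$. Define $Be_n=\sqrt n\,e_{n-1}$. Then $G=B^*-B$ and

$$[B,U_t]=[B^*,U_t]=tU_t,\qquad[B,P]=-\sqrt m\,e_{m-1}e_m^*,\qquad[B^*,P]=\sqrt m\,e_me_{m-1}^*.$$

The vector $\psi_x=U_xe_0$ has coordinates $\psi_x(n)=e^{-x^2/2}x^n/\sqrt{n!}$, and $B\psi_x=x\psi_x$. All vectors below have rapidly decreasing coordinates, so these identities apply to them.

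Let $W$ be a product of copies of $P$ and of shifts of total length $\tau$. Split it at its $j$-th projection as $W=W_j^+PW_j^-$. The Leibniz rule gives

$$[B,W]-\tau W=-\sqrt m\sum_jW_j^+e_{m-1}e_m^*W_j^-. \tag{9}$$

On $x>0$, the function $\log\psi_x(m)$ peaks at $\sqrt m$ and has second derivative $-1-m/x^2$. With Stirling's formula, this shows that

$$m^{1/4}\psi_{\sqrt m+y}(n)\to(2\pi)^{-1/4}e^{-y^2}\qquad(n\in\{m-1,m\}),$$

locally uniformly in $y$. It also shows that, for an absolute constant $C$ and all $x>0$,

$$\max\big\{\psi_x(m-1),\ (1+x/\sqrt m)\,\psi_x(m)\big\}\le\epsilon(x):=Cm^{-1/4}e^{-(x-\sqrt m)^2/4}. \tag{10}$$

### B.1 Two Lemmas

The discarded vector $Q\psi_x$ can have norm close to $1$. The first lemma shows that little of it would have returned to the retained orders.

**Lemma 8** *For all $x,g>0$, $\ \|P_{m+1}U_gQ\psi_x\|\le(1+x/\sqrt m)\,\psi_x(m)$.*

**Proof** Fix $n\le m$. Put $u=U_g^*e_n$ and $f(v)=\langle u,Q\psi_v\rangle$, so that $f(0)=0$. The operator $H=(B^*+g)(B+g)$ satisfies

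$$Hu=nu,\qquad H\psi_v=(v+g)(\partial_v+v+g)\psi_v,\qquad[H,Q]=g\sqrt m\,(e_{m-1}e_m^*-e_me_{m-1}^*).$$

Expanding $nf=\langle u,HQ\psi_v\rangle$ and using $\psi_v(m-1)=\sqrt m\,\psi_v(m)/v$, we get

$$f'+\Big(v+g-\frac n{v+g}\Big)f=\frac{g\,\psi_v(m)}{v(v+g)}\big(m\,u(m)-\sqrt m\,v\,u(m-1)\big).$$

The homogeneous equation propagates from $v$ to $x\ge v$ by the factor

$$\Big(\frac{x+g}{v+g}\Big)^ne^{-((x+g)^2-(v+g)^2)/2}\le\Big(\frac{x+g}{v+g}\Big)^me^{-(x^2-v^2)/2}=\frac{\psi_x(m)}{\psi_v(m)}\Big(\frac{\vartheta(v)}{\vartheta(x)}\Big)^m,$$

where $\vartheta(v)=v/(v+g)$. Since $\vartheta'/\vartheta=g/(v(v+g))$ and $\int_0^x(\vartheta/\vartheta(x))^m\,\vartheta'/\vartheta\,dv=1/m$, it follows that

$$|f(x)|\le\psi_x(m)\Big(|\langle e_n,U_ge_m\rangle|+\frac x{\sqrt m}|\langle e_n,U_ge_{m-1}\rangle|\Big).$$

Take the $\ell^2$ norm over $n\le m$ and use unitarity. ∎

For $a_1<\dots<a_K$ and $i<j$, put $V_{ji}=U_{a_j-a_{j-1}}P\cdots PU_{a_{i+1}-a_i}$. By Lemma 8,

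$$\|P_{m+1}V_{ji}Q\psi_x\|\le\epsilon(x). \tag{11}$$

**Lemma 9** *Fix $a_1<\dots<a_K$ and $i<j$. If $m\to\infty$ with $x-\sqrt m$ bounded, then $m^{1/4}(V_{ji}Q\psi_x)(n)\to0$ for $n\in\{m-1,m\}$.*

**Proof** Put $\tau_j=a_j-a_i$ and $\chi_j=V_{ji}e_{m-1}$. We first show, by induction on $j$, that $\chi_j(m+n)\to0$ for every fixed $n\in\mathbb Z$.

The operators $N_\tau=(B^*-\tau)(B-\tau)$ satisfy $N_{\tau+g}U_g=U_gN_\tau$. Therefore

$$(N_{\tau_j}-m+1)\chi_j=\sum_{i<l<j}V_{jl}[N_{\tau_l},P]\chi_l,\qquad[N_\tau,P]=\tau\sqrt m\,(e_{m-1}e_m^*-e_me_{m-1}^*).$$

The sum has norm $o(\sqrt m)$ by the induction hypothesis. Divide the coordinate $m+n$ by $\tau_j\sqrt m$. Any subsequential pointwise limit $\chi$ of $\chi_j(m+\cdot)$ then satisfies $\chi(n+1)+\chi(n-1)=0$. As $\chi\in\ell^2(\mathbb Z)$, it vanishes. This completes the induction, for every $i$.

Now put $w_j=m^{1/4}V_{ji}Q\psi_x$. From $(B-x)Q\psi_x=\sqrt m\,\psi_x(m)e_{m-1}$ and (9),

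$$\frac{(B-x-\tau_j)w_j}{\sqrt m}=m^{1/4}\psi_x(m)\,V_{ji}e_{m-1}-\sum_{i<l<j}w_l(m)\,V_{jl}e_{m-1}.$$

The scalar coefficients are bounded, by (10) and (11). By the first step, each coordinate $m+n$ of the right side tends to $0$. Any subsequential limit of $(w_j(m+n))_{n\le0}$ is therefore constant in $n$. It is square summable by (11), so it is zero. ∎

### B.2 Proof of Theorem 4 (A)

Let $W$ be the product in (3) and $\tau=t-s$. The function $C_m(s,\cdot)$ is continuous, and $\partial_tC_m=-\langle e_0,BWe_0\rangle$ between boundary times. By (8) and (9),

$$\partial_tC_m+\tau C_m=(-1)^{m-1}F(s,t),\qquad F(s,t)=\sqrt m\sum_j\alpha_j\beta_j,$$

where $\alpha_j=(W_j^-e_0)(m)$ and $\beta_j=((W_j^+)^{\rm rev}e_0)(m-1)$. Integrating,

$$C_m(s,t)-k(\tau)=(-1)^{m-1}\int_0^\tau e^{-(\tau^2-\sigma^2)/2}F(s,s+\sigma)\,d\sigma. \tag{12}$$

Put $x_j=a_j-s$ and $y_j=t-a_j$. Substituting $P=1-Q$ successively gives

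$$\alpha_j=\psi_{x_j}(m)-\sum_{i<j}\alpha_{ji},\qquad\beta_j=\psi_{y_j}(m-1)-\sum_{l>j}\beta_{jl},$$

with $\alpha_{ji}=(V_{ji}Q\psi_{x_i})(m)$ and $\beta_{jl}=(V_{lj}^{\rm rev}Q\psi_{y_l})(m-1)$. Thus

$$\sum_j\alpha_j\beta_j=\sum_i\psi_{x_i}(m)\psi_{y_i}(m-1)-\sum_{i<l}\Big(\alpha_{li}\psi_{y_l}(m-1)+\psi_{x_i}(m)\beta_{il}-\gamma_{il}\Big), \tag{13}$$

where $\gamma_{il}=\sum_{i<j<l}\alpha_{ji}\beta_{jl}$. By (11), $|\alpha_{ji}|\le\epsilon(x_i)$ and $|\beta_{jl}|\le\epsilon(y_l)$.

To bound $\gamma_{il}$ for $l\ge i+2$, write $V_{li}=U_{g'}W'U_g$. Here $W'$ begins and ends with $P$, and has length $\tau'\le\tau$. By (8) and (9),

$$\sqrt m\,|\gamma_{il}|=\big|\big\langle\Theta U_{g'}Q\psi_{y_l},\ ([B,W']-\tau'W')\,U_gQ\psi_{x_i}\big\rangle\big|.$$

The operator in the middle has norm at most $2\sqrt m+\tau$, and is unchanged by multiplication by $P_{m+1}$ on either side. Lemma 8 gives

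$$|\gamma_{il}|\le(2+\tau/\sqrt m)\,\epsilon(x_i)\,\epsilon(y_l).$$

Consequently $|F|\le(4\sqrt m+\tau)\sum_i\epsilon(x_i)\sum_l\epsilon(y_l)$. By bounded density each sum is $\mathcal O(m^{-1/4})$, and each is $\mathcal O(m^{-1/4}e^{-m/32})$ when $\tau\le\sqrt m/2$. For all $\tau$ it follows that $|F|=\mathcal O((1+\tau)/\sqrt m)$, with a constant depending only on $A$. Since $\int_0^\tau e^{-(\tau^2-\sigma^2)/2}d\sigma\le\min(\tau,2/\tau)$, (12) proves (A). ∎

### B.3 Proof of Theorem 4 (B)

Take $s=x-\sqrt m$ and $t=y+\sqrt m$, and index the terms of (13) by points of $A$. After multiplication by $\sqrt m$, the term for a pair $(a,a')$ is at most a constant times $e^{-(a-x)^2/4-(a'-y)^2/4}$. Each fixed term of the second sum then tends to $0$, by Lemma 9 applied to $A$ and to its reflection. Dominated convergence gives

$$F(s,t)\to(2\pi)^{-1/2}\sum_{a\in A}e^{-(a-x)^2-(a-y)^2},$$

locally uniformly in $y$. In (12), $F$ is uniformly bounded, and the measure $\tau e^{-(\tau^2-\sigma^2)/2}d\sigma$ has mass tending to $1$ and concentrates at $\sigma=\tau$. As $\tau\sim2\sqrt m$ and $k(\tau)$ is exponentially small, (5) follows. Choosing $x=y\in A$ gives the last assertion. ∎

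## Appendix C. Proof of Theorem 5

### C.1 Resolvent Identities

In this subsection $k$ is any admissible kernel. For $p=\eta+i\omega$ with $\eta>0$, put

$$v=(p-G)^{-1}e_0,\qquad R_m=(p+\lambda Q_m-G)^{-1},\qquad v^m=R_me_0.$$

We write their coordinates as $v_n$ and $v_n^m$. By (4), $L=v_0$ and $L_m=v_0^m$ are the Laplace transforms of $k$ and $\bar k_m$. The recurrence

$$py_n-b_ny_{n-1}+b_{n+1}y_{n+1}=\delta_{n0} \tag{14}$$

holds for $y=v$ and all $n$, and for $y=v^m$ and $n<m$. Define $\pi_0=1$ and $b_{n+1}\pi_{n+1}=p\pi_n+b_n\pi_{n-1}$. By induction, for $y=v$ or $y=v^m$,

$$b_m(\pi_my_{m-1}+\pi_{m-1}y_m)=1,\qquad b_m\operatorname{Re}(y_{m-1}\bar y_m)=\operatorname{Re}y_0-\eta\sum_{n<m}|y_n|^2. \tag{15}$$

Similarly $b_m\operatorname{Re}(\pi_{m-1}\bar\pi_m)=\eta\sum_{n<m}|\pi_n|^2\ge0$. Since $\operatorname{Re}v_0=\eta\|v\|^2$, the *flux*

$$J_m:=b_m\operatorname{Re}(v_{m-1}\bar v_m)=\eta\sum_{n\ge m}|v_n|^2 \tag{16}$$

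decreases to $0$. It is positive, because (14) has no finitely supported solution. Hence $Z_n(p)=b_nv_n/v_{n-1}$ lies in the open right half-plane $\mathbb H$, and $Z_n=b_n^2/(p+Z_{n+1})$.

On the range of $Q_m$, the operator $Q_m(p+\lambda-G)$ has strictly positive real part, so it is injective. It maps $Q_mv^m(p)$ to $b_mv^m_{m-1}(p)e_m$, and $Q_mv(p+\lambda)$ to $b_mv_{m-1}(p+\lambda)e_m$. The two vectors are therefore proportional, and

$$b_mv_m^m=Z_m(p+\lambda)\,v_{m-1}^m. \tag{17}$$

### C.2 Two Lemmas

Let $\mathcal P(z)=(1-|z|^2)/|1-z|^2$ be the Poisson kernel of the unit disc.

**Lemma 10** *Suppose that each function $t\mapsto\langle e_n,U_te_0\rangle$ is integrable and that $S$ is continuous and positive. Then $\bar k_m$ has the spectral probability density $S_m=S\,\mathcal P(\rho u)$, where*

$$\rho(\omega)=\frac{Z_m(i\omega)-Z_m(\lambda+i\omega)}{\overline{Z_m(i\omega)}+Z_m(\lambda+i\omega)},\qquad u(\omega)=(-1)^{m-1}\frac{v_{m-1}(i\omega)}{\overline{v_{m-1}(i\omega)}}.$$

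**Proof** Each $v_n$ extends continuously to $\eta=0$, where $J_m=\operatorname{Re}L=\pi S>0$. Thus $Z_m$ also extends, with values in $\mathbb H$. Put $Z=Z_m(p)$ and $\tilde Z=Z_m(p+\lambda)$. By (15) and (17),

$$1/v_{m-1}=D:=b_m\pi_m+Z\pi_{m-1},\qquad1/v^m_{m-1}=\tilde D:=b_m\pi_m+\tilde Z\pi_{m-1}.$$

On the imaginary axis $\bar\pi_n=(-1)^n\pi_n$, so that

$$\tilde D=\alpha D+\beta(-1)^m\bar D=\alpha D(1-\rho u),\qquad\alpha=\frac{\bar Z+\tilde Z}{2\operatorname{Re}Z},\quad\beta=\frac{Z-\tilde Z}{2\operatorname{Re}Z}.$$

Here $|\alpha|^2(1-|\rho|^2)=\operatorname{Re}\tilde Z/\operatorname{Re}Z>0$, and so $\tilde D\ne0$. By (14) and (17), $L_m$ then extends continuously to the axis.

Now $\operatorname{Re}L_m/\pi$ is the Poisson integral of the spectral measure of $\bar k_m$, which has mass $1$. That measure therefore has density $S_m(\omega)=\operatorname{Re}L_m(i\omega)/\pi$. Finally, (15) gives $\pi S_m=\operatorname{Re}\tilde Z/|\tilde D|^2$ and $\pi S=\operatorname{Re}Z/|D|^2$. Their ratio is $\mathcal P(\rho u)$. ∎

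**Lemma 11** *Suppose that $\sum1/b_n=\infty$ and $\operatorname{Re}p>0$. Let $\hat Z_n\ne0$, $n\ge m$, satisfy $|\arg\hat Z_n|\le\phi<\pi/2$, and put*

$$\Delta=\sum_{n\ge m}\big|\hat Z_n(p+\hat Z_{n+1})/b_n^2-1\big|.$$

*If $\Delta$ is small enough in terms of $\phi$, then $Z_m(p)=\hat Z_m(1+\mathcal O_\phi(\Delta))$.*

**Proof** The maps $\Phi_n(z)=b_n^2/(p+z)$ send $\mathbb H$ into itself, so they do not increase its hyperbolic distance. We use Carleman's criterion in the following form: when $\sum1/b_n=\infty$, the nested Weyl discs $\Phi_m\circ\dots\circ\Phi_N(\mathbb H)$ shrink to a point as $N\to\infty$ (Akhiezer, 1965, Chapter 1). This point is $Z_m(p)$, which belongs to all of them.

By the triangle inequality, the distance from $\hat Z_m$ to $\Phi_m\circ\dots\circ\Phi_N(\hat Z_{N+1})$ is at most the sum of the distances from $\hat Z_n$ to $\Phi_n(\hat Z_{n+1})$. The sector condition makes this sum $\mathcal O_\phi(\Delta)$. Let $N\to\infty$. ∎

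### C.3 Asymptotics of $\rho$ and $u$

Now let $b_n=\sqrt n$. For $\operatorname{Re}p>0$, $|\operatorname{Im}p|\le\sqrt m$ and $n\ge m$, set

$$w_n=\sqrt{p^2+4n},\qquad\zeta_n=\frac{w_n-p}2,\qquad\xi_n=\frac{w_n+p}2,\qquad\hat Z_n=\zeta_n(1-w_n^{-2}).$$

We have $|\arg w_n|\le\pi/12$ and $|w_n|^2\ge\max(3n,|p|^2)$. So $\xi_n$ lies in a fixed sector and has modulus comparable to $|w_n|$. Since $\zeta_n=n/\xi_n$, the numbers $\hat Z_n$ satisfy the sector condition for large $m$.

Differentiating in $n$ gives

$$\zeta_{n+1}-\zeta_n=w_n^{-1}+\mathcal O(n^{-3/2}),\qquad\zeta_{n+1}w_{n+1}^{-2}=\zeta_nw_n^{-2}+\mathcal O(n^{-3/2}).$$

It follows that $p+\hat Z_{n+1}=\xi_n(1+w_n^{-2})+\mathcal O(n^{-3/2})$, and hence that $\hat Z_n(p+\hat Z_{n+1})/n=1+\mathcal O(n^{-2})$. By Lemma 11, and by continuity at $\operatorname{Re}p=0$,

$$Z_m(p)=\sqrt m\,\kappa(p/\sqrt m)\,\big(1+\mathcal O(1/m)\big),\qquad\kappa(z)=\frac{\sqrt{z^2+4}-z}2,$$

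uniformly for $\operatorname{Re}p\ge0$ and $|\operatorname{Im}p|\le\sqrt m$.

Put $x=\lambda/\sqrt m$ and $y=\omega/\sqrt m$, with $|y|\le1$. Then

$$\rho=\frac{\kappa(iy)-\kappa(x+iy)}{\overline{\kappa(iy)}+\kappa(x+iy)}+\mathcal O(1/m).$$

At $y=0$ the fraction equals $r$, which is comparable to $\min(1,x)$. The functions $\kappa,\kappa',\kappa''$ are bounded on the half-strip, so the numerator and its $y$-derivative are $\mathcal O(r)$. The denominator has real part at least $\sqrt3/2$ and a bounded derivative. Thus $\rho=r+\mathcal O(r|y|+1/m)$. As $\lambda\ge\lambda_0$ implies $1/r=\mathcal O(\sqrt m)$,

$$\rho(\omega)=r\big(1+\mathcal O(m^{-1/4})\big)\qquad\text{for }|\omega|\le m^{1/4}. \tag{18}$$

Next, $v_{m-1}(i\omega)=\int_0^\infty e^{-i\omega t}\psi_t(m-1)\,dt$ is a positive multiple of $\mathrm E\,e^{-i\omega X}$, where $X$ has the chi distribution with $m$ degrees of freedom. Since $X-\sqrt m$ converges in law to $\mathcal N(0,1/2)$,

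$$u(\omega)=u_0(\omega)+o(1),\qquad u_0(\omega)=(-1)^{m-1}e^{-2i\omega\sqrt m}, \tag{19}$$

locally uniformly in $\omega$.

### C.4 Proof of Theorem 5 (B)

Here $r$ stays away from $1$. The function $S^\sharp=S\,\mathcal P(ru_0)=S\sum_jr^{|j|}u_0^j$ is the spectral density of the series in (7).

By (18) and (19), $\mathcal P(\rho u)-\mathcal P(ru_0)$ is $o(r)$ pointwise and $\mathcal O(r)$ uniformly on $|\omega|\le m^{1/4}$. By dominated convergence, the integral of $|S_m-S^\sharp|$ over this interval is $o(r)$.

The total mass of $S^\sharp$ is $1+o(r)$, as one sees by evaluating the series at $t=0$. Its mass outside the interval is $o(r)$. Since $S_m$ has mass $1$, its mass outside the interval is $o(r)$ too. Hence $\|S_m-S^\sharp\|_{L^1}=o(r)$, which implies (7). ∎

### C.5 Proof of Theorem 5 (A)

It suffices to consider sequences $\lambda=\lambda_m\ge\lambda_0$ along which $r$ converges. If the limit is below $1$, the claim follows from (7), because the translates of $k$ separate as $m\to\infty$.

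Suppose that $r\to1$. We have $(G-\lambda Q_m)^je_0=G^je_0$ for $j\le m$, and $\|G^me_0\|^2=(2m-1)!!\le2^mm!$. Taylor's formula for the two contraction semigroups gives

$$|\bar k_m(t)-k(t)|\le2\,(\sqrt2\,|t|)^m/\sqrt{m!}.$$

So $\bar k_m\to k$ locally uniformly, and the densities $S_m$ are tight. Since $|\bar k_m|\le1$ and $k$ vanishes at infinity, $\limsup\bar E_m\le1$.

Conversely, Lemma 10 and (18) give, for every $\Omega$,

$$\int_{-\Omega}^\Omega|1-\rho u|^2S_m\,d\omega=\int_{-\Omega}^\Omega(1-|\rho|^2)S\,d\omega\to0.$$

By (18), (19) and tightness, $\int|1-u_0|^2S_m\,d\omega\to0$. This says that $(-1)^{m-1}\bar k_m(2\sqrt m)\to1$, and so $\liminf\bar E_m\ge1$. ∎

## Appendix D. Proof of Theorem 6

In the spectral representation, $e_n$ is a polynomial $q_n$ with $\int|q_n|^2S=1$. Plancherel's theorem gives

$$\int_{\mathbb R}|\langle e_n,U_te_0\rangle|^2dt=2\pi\int|q_n|^2S^2\le2\pi\|S\|_\infty. \tag{20}$$

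### D.1 Proof of Theorem 6 (A)

We use the notation of Appendix C.1.

**Step 1: two consecutive orders cannot both be accurate.** We claim that for every $p=\eta+i\omega$ with $\eta>0$,

$$\bar E_m+\bar E_{m+1}\ge\eta\,\min\big\{J_m/2,\ \lambda|v_m|^2/4\big\}. \tag{21}$$

We have $|L_m-L|\le\bar E_m/\eta$, so we may assume that $|L_m-L|\le J_m/2$.

Multiply the first identity of (15), for $y=v$, by $\bar\pi_m\bar v_m$ and take real parts. This gives $|\pi_m|^2J_m\le|\pi_m||v_m|$, and hence $|\pi_m|J_m\le|v_m|$. The difference $v^m-v$ solves the homogeneous form of (14) for $n<m$, so

$$v_m^m-v_m=(-1)^m\pi_m(L_m-L).$$

Therefore $|v_m^m|\ge|v_m|/2$.

The resolvent identity reads $v^{m+1}=v^m+\lambda v_m^mR_{m+1}e_m$. Its $m$-th coordinate shows that $|v_m^{m+1}|\ge|v_m^m|$, because $\operatorname{Re}\langle e_m,R_{m+1}e_m\rangle\ge0$. Averaging (8) over the boundary times and taking Laplace transforms gives $\langle e_0,R_{m+1}e_m\rangle=(-1)^mv_m^{m+1}$. The $0$-th coordinate then yields

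$$|L_{m+1}-L_m|=\lambda\,|v_m^m|\,|v_m^{m+1}|\ge\lambda|v_m|^2/4.$$

The left side is at most $(\bar E_m+\bar E_{m+1})/\eta$, which proves (21).

**Step 2: summation over orders.** By (20) and Plancherel's theorem,

$$\int|v_n(\eta+i\omega)|^2d\omega\le\Gamma:=4\pi^2\|S\|_\infty\qquad\text{for all }n\text{ and }\eta.$$

As $\eta\to0$, $\operatorname{Re}L\to\pi S$ in $L^1(d\omega)$. By (15), $J_M\to\pi S$ in $L^1(d\omega)$ for each fixed $M$.

Choose $c,\ell>0$ such that $\{\pi S>3c\}$ has measure greater than $\ell$. For every $M$ there are then $\eta>0$ and a set $I$ of measure $\ell$ on which $J_M\ge2c$. Put

$$W_m=\int_I|v_m|^2\,\mathbf 1\{J_m\ge c\}\,d\omega\le\Gamma.$$

For $\omega\in I$, the flux decreases from at least $2c$ to $0$ in steps of size $\eta|v_m|^2$, by (16). The steps that start at a level at least $c$ add up to at least $c$. Hence $\eta\sum_{m\ge M}W_m\ge c\ell$.

If $W_m>0$, some $\omega\in I$ has $J_m\ge c$ and $|v_m|^2\ge W_m/\ell$. Applying (21) at this frequency,

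$$\bar E_m+\bar E_{m+1}\ge\eta\,W_m\min\Big\{\frac c{2\Gamma},\frac\lambda{4\ell}\Big\}.$$

Summing over $m\ge M$, we obtain

$$2\sum_{m\ge M}\bar E_m\ge c\,\ell\,\min\Big\{\frac c{2\Gamma},\frac\lambda{4\ell}\Big\}.$$

The right side does not depend on $M$, so the series diverges. ∎

### D.2 Proof of Theorem 6 (B)

Put $\mathcal T_m=P_mU_hP_m$, so that $C_m(0,jh)=\langle e_0,\mathcal T_m^je_0\rangle$, and write $E_m=E_m(h\mathbb Z)$. For $0<\theta<1$ and a bounded sequence of vectors $\varphi=(\varphi_j)_{j\ge0}$, define

$$\|\varphi\|_\theta^2=(1-\theta)\sum_j\theta^j\|\varphi_j\|^2.$$

**Step 1: the covariance error controls the whole state.** Let $\delta_j^m=\mathcal T_{m+1}^je_0-\mathcal T_m^je_0$. Then $\delta_0^m=0$ and, for $j\ge1$,

$$\delta_j^m=\mathcal T_{m+1}\delta_{j-1}^m+c_je_m,\qquad c_j=\langle e_m,U_h\mathcal T_m^{j-1}e_0\rangle.$$

Put $d_j=\langle e_m,\delta_j^m\rangle=\langle e_m,\mathcal T_{m+1}^je_0\rangle$. Since $\|\delta_j^m-c_je_m\|\le\|\delta_{j-1}^m\|$, we have $\|\delta_j^m\|^2-\|\delta_{j-1}^m\|^2\le2c_jd_j$. Multiplying by $\theta^j$ and summing,

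$$\|\delta^m\|_\theta^2\le2\sum_j\theta^jc_jd_j.$$

Let $\hat c(z)=\sum c_jz^j$ and $\hat d(z)=\sum d_jz^j$. Solving the recursion and using (8),

$$\hat c(z)\,\hat d(z)=(-1)^m\sum_jz^j\big(C_{m+1}(0,jh)-C_m(0,jh)\big).$$

The sum $\sum\theta^jc_jd_j$ is the mean of $\hat c\,\overline{\hat d}$ over the circle $|z|^2=\theta$. It is therefore at most the root mean square of $|\hat c\,\hat d|$ on that circle. By Parseval's identity,

$$\|\delta^m\|_\theta^2\le2\,(E_m+E_{m+1})\,(1-\theta)^{-1/2}. \tag{22}$$

**Step 2: summation over orders.** The function $t\mapsto\|P_MU_te_0\|$ is $b_1$-Lipschitz. By (20), its square has integral at most $2\pi\|S\|_\infty M$. It can therefore exceed $1/2$ at no more than $K_0M$ points of $h\mathbb Z$, for some $K_0=K_0(k,h)\ge1$. With $1-\theta=1/(4K_0M)$, we get

$$\big\|(Q_MU_{jh}e_0)_j\big\|_\theta^2\ge1-\tfrac14-\tfrac14=\tfrac12.$$

Since $P_m\to1$ strongly, $\mathcal T_m^je_0\to U_{jh}e_0$ as $m\to\infty$. As $Q_M\mathcal T_M^je_0=0$, it follows that $Q_MU_{jh}e_0=Q_M\sum_{m\ge M}\delta_j^m$. The triangle inequality and (22) give

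$$2^{-1/2}\le(4K_0M)^{1/4}\sum_{m\ge M}\big(2E_m+2E_{m+1}\big)^{1/2},$$

which implies the stated bound. If $E_m$ were $o(m^{-5/2})$, the sum would be $o(M^{-1/4})$, a contradiction. ∎

## Appendix E. Proof of Proposition 7

Here $S(\omega)=1/(2\cosh(\pi\omega/2))$, whose orthogonal polynomials are of Meixner–Pollaczek type. One has $b_n=n$ and $\langle e_n,U_te_0\rangle=\tanh^nt/\cosh t$ (see Parker et al., 2019). Lemmas 10 and 11 therefore apply.

Put $q=(p+1)/2$ and $\hat Z_n=n-q$. Then $\hat Z_n(p+\hat Z_{n+1})=n^2-q^2$, so $\Delta=\mathcal O(|q|^2/m)$. For fixed $\lambda$, $0\le\eta\le\lambda$ and $|\omega|\le m^{1/4}$, Lemma 11 and continuity at $\eta=0$ give

$$Z_m(\eta+i\omega)=m\big(1+\mathcal O((1+\omega^2)/m)\big).$$

Thus $\rho(\omega)=\mathcal O((1+\omega^2)/m)$ on this interval, and Lemma 10 gives $\int_{|\omega|\le m^{1/4}}|S_m-S|\,d\omega=\mathcal O(1/m)$. Both densities have mass $1$, and $S$ has exponential tails. Hence $\bar E_m(\lambda)\le\|S_m-S\|_{L^1}=\mathcal O(1/m)$. ∎

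## References

N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd, 1965.

W. J. Cody, G. Meinardus, and R. S. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *Journal of Approximation Theory*, 2:50–65, 1969.

F. D. Cunden, P. Facchi, and M. Ligabò. The semiclassical limit of a quantum Zeno dynamics. arXiv:2302.02673, 2023.

J. L. Doob. The elementary Gaussian processes. *Annals of Mathematical Statistics*, 15:229–282, 1944.

R. Froese, D. Hasler, and W. Spitzer. Transfer matrices, hyperbolic geometry and absolutely continuous spectrum for some discrete Schrödinger operators on graphs. *Journal of Functional Analysis*, 230:184–221, 2006.

I. Guarneri. Spectral properties of quantum diffusion on discrete lattices. *Europhysics Letters*, 10:95–100, 1989.

J. J. Halliwell and J. M. Yearsley. On the relationship between complex potentials and strings of projection operators. *Journal of Physics A*, 43:445303, 2010.

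J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In *IEEE International Workshop on Machine Learning for Signal Processing*, 2010.

Y.-L. Kom Samo and S. J. Roberts. String and membrane Gaussian processes. *Journal of Machine Learning Research*, 17:1–87, 2016. arXiv:1507.06977.

N. Loizeau, B. Buča, and D. Sels. Opening Krylov space to access all-time dynamics via dynamical symmetries. arXiv:2503.07403, 2025.

J. Loper, D. Blei, J. P. Cunningham, and L. Paninski. Linear-time inference for Gaussian processes on one dimension. arXiv:2003.05554, 2021.

H. Mori. A continued-fraction representation of the time-correlation functions. *Progress of Theoretical Physics*, 34:399–416, 1965.

D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi, and E. Altman. A universal operator growth hypothesis. *Physical Review X*, 9:041017, 2019.

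G. Pinna, O. Lunt, and C. von Keyserlingk. Approximation theory for Green's functions via the Lanczos algorithm. arXiv:2505.00089, 2025.

J.-M. Raimond, P. Facchi, B. Peaudecerf, S. Pascazio, C. Sayrin, I. Dotsenko, S. Gleyzes, M. Brune, and S. Haroche. Quantum Zeno dynamics of a field in a cavity. arXiv:1207.6499, 2012.

S. Särkkä and R. Piché. On convergence and accuracy of state-space approximations of squared exponential covariance functions. In *IEEE International Workshop on Machine Learning for Signal Processing*, 2014.
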